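# A SECOND-MOMENT PROOF OF THE ORACLE PROPERTY FOR ROBUST SUBGROUP IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Median regression with a concave pairwise fusion penalty is a robust way to search for latent subgroups. Zhang, Wang and Zhu (2019) showed that the oracle estimator is a local minimizer of the penalized objective with probability tending to one. Their assumptions include a bounded and well-conditioned design, error densities bounded below near zero, $O(n^{c_1})$ covariates with $c_1<1/3$, and rate conditions on the group separation and the tuning parameter. We give a short, self-contained proof of this theorem under the same assumptions. The main step locates the oracle estimator from the sample score at two nonrandom points per coefficient. No uniform convergence or exponential inequality is needed, and the only probabilistic tools are the variance of a sum and Markov's inequality. Consequently, the theorem remains true when the errors are only pairwise independent.

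*Key words and phrases:* Concave fusion penalization, convexity, median regression, oracle property, pairwise independence.

## 1. Introduction

A population may contain subgroups whose responses differ in ways that the observed covariates do not explain. One way to look for them is to give each subject an intercept and penalize all pairwise differences of the intercepts. Ma and Huang (2017) developed this approach for least squares, Zhang, Wang and Zhu (2019) for median regression, and Cheng and Feng (2020) for general M-estimation with variable selection. In each case the central guarantee is an oracle property: with high probability, the estimator computed from the true groups is a local minimizer of the penalized objective.

In this paper, we revisit the oracle property for the model

$$y_i=\mu_{0i}+\mathbf x_i^T\boldsymbol\beta_0+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here $\mathbf x_i\in\mathbb R^p$, and the errors are independent with median zero. There is an unknown partition $G_1,\dots,G_{K_0}$ of the subjects such that $\mu_{0i}=\alpha_{0k}$ for $i\in G_k$. The number of oracle coefficients, $d=K_0+p$, may grow with $n$.

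A proof has two tasks. The first is to show that splitting a true group cannot lower the objective locally. Zhang, Wang and Zhu (2019) use the subdifferential criterion for differences of convex functions in Wang, Wu and Li (2012, Lemma 2.1); we rely on their main text for this description, not having seen their supplement. A more direct device, used by Ma and Huang (2017), is to compare a vector of intercepts with its group averages; see also Xu, Li and Zheng (2026). The second task is to show that the oracle intercepts are well separated, and this is where the nonsmooth loss causes difficulty. Error bounds for median regression in growing dimension are usually obtained by controlling the loss or the score uniformly over a neighborhood, through covering or chaining; see Welsh (1989), He and Shao (2000), Belloni and Chernozhukov (2011) and Wang (2013).

The shortest earlier route known to us combines group averaging with one of these error bounds. Our proof simplifies it in three ways. First, we replace the error bound and its uniform convergence theory by one variance calculation, applied at $2d$ nonrandom points. This is the main contribution. Second, we keep the averaging device of Ma and Huang (2017), but apply it together with the triangle inequality alone. The first task then becomes deterministic and involves neither residual signs nor optimality conditions. Lastly, the two steps use fewer assumptions than the original theorem. In particular, pairwise independence of the errors is enough.

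The argument extends the textbook treatment of a sample quantile, which examines the empirical distribution function at two points (Serfling (1980, Section 2.3)); see Ferger (2023) for convex M-estimators on the line. Using a subgradient to discard a half-space is the cutting-plane idea of Kelley (1960). Monotonicity and convexity have long served to localize regression estimators (Jurečková (1977), Pollard (1991)). We have not found our choice of points, or the resulting second-moment bound in growing dimension, in earlier work.

The price of the simplification is a cruder error bound, of order $d/\sqrt n$ instead of the usual $\sqrt{d/n}$. This is sufficient for the entire range of exponents in the theorem. We do not treat the separate result of Zhang, Wang and Zhu (2019) on the Bayesian information criterion.

Section 2 defines the estimator and explains the idea of the proof. Section 3 gives the conditions and the theorem. Complete proofs follow in the Supplementary Materials, which are included below.

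## 2. Method

### 2.1. Penalized estimator

For $\boldsymbol\mu\in\mathbb R^n$ and $\boldsymbol\beta\in\mathbb R^p$, let $\ell(\boldsymbol\mu,\boldsymbol\beta)=n^{-1}\sum_{i=1}^n|y_i-\mu_i-\mathbf x_i^T\boldsymbol\beta|$. The penalized objective is

$$Q(\boldsymbol\mu,\boldsymbol\beta)=\ell(\boldsymbol\mu,\boldsymbol\beta)+\sum_{1\le i<j\le n}p_\lambda(|\mu_i-\mu_j|), \tag{2.1}$$

where $\lambda>0$ and $p_\lambda(0)=0$. The SCAD penalty of Fan and Li (2001) has derivative $\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ for a fixed $a>2$. The MCP of Zhang (2010) has derivative $(\lambda-t/a)_+$ for a fixed $a>1$. Both satisfy

$$\lim_{t\downarrow0}\frac{p_\lambda(t)}{t}=\lambda,\qquad p_\lambda\text{ is constant on }[a\lambda,\infty). \tag{2.2}$$

### 2.2. Basic idea

If more than half of a sample lies below $r$, then so does its median. Thus the sign score at one point gives a one-sided bound on the estimator. In $d$ dimensions, the score at any point likewise confines the estimator to a half-space whose normal is that score.

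The natural points to try lie on the coordinate axes. However, their mean scores depend on the design and the error densities, and need not point in useful directions. We therefore prescribe the mean scores instead, and choose $2d$ points at which they point along the positive and negative coordinate axes. The resulting half-spaces form a slightly perturbed cube containing the estimator. The points are used only in the proof, so they may depend on unknown quantities.

## 3. Asymptotic Properties

An *oracle estimator* $(\tilde{\boldsymbol\mu},\tilde{\boldsymbol\beta})$ is any minimizer of $\ell$ subject to $\boldsymbol\mu$ being constant on each $G_k$. We write $\tilde\alpha_k$ for its intercept on $G_k$, and do not assume uniqueness. Let $\mathbf z_i\in\mathbb R^{K_0}$ be the group indicator of subject $i$, and put

$$\mathbf w_i=(\mathbf z_i^T,\mathbf x_i^T)^T,\qquad G_{\min}=\min_k|G_k|,\qquad b_n=\min_{k\ne l}|\alpha_{0k}-\alpha_{0l}|,$$

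with $b_n=\infty$ if $K_0=1$. As usual, distributional statements are conditional on the design $(\mathbf w_1,\dots,\mathbf w_n)$. Our bounds depend on the design only through the constants below, so they also hold unconditionally. The conditions are those of Zhang, Wang and Zhu (2019).

**C1.** (i) For all $i$ and $j$, $|x_{ij}|\le M_1$ and $E(x_{ij}^4)\le M_2$. (ii) The eigenvalues of $n^{-1}\sum_i\mathbf w_i\mathbf w_i^T$ lie in a fixed interval $[C_1,C_2]\subset(0,\infty)$.

**C2.** The distribution function $F_i$ of $\varepsilon_i$ has a continuous density $f_i$. On a fixed neighborhood of zero, these densities have common positive lower and finite upper bounds.

**C3.** $p=O(n^{c_1})$, where $0\le c_1<1/3$.

**C4.** $b_n\ge M_3n^{-(1-c_2)/2}$, where $M_3>0$ and $2c_1<c_2\le1$.

Condition C1(ii) makes the oracle loss coercive, so an oracle estimator exists. The first $K_0$ diagonal entries of the matrix in C1(ii) are $|G_k|/n$. Hence $G_{\min}\ge C_1n$ and $K_0\le1/C_1$. With $M=\max(1,M_1)$ and $\|\cdot\|$ the Euclidean norm, C1 and C2 supply constants $f_0,t_0>0$ such that, for all $i$ and all $\mathbf u\in\mathbb R^d$,

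$$\|\mathbf w_i\|\le M\sqrt d,\qquad \frac1n\sum_{i=1}^n(\mathbf w_i^T\mathbf u)^2\ge C_1\|\mathbf u\|^2,\qquad f_i\ge f_0\text{ on }[-t_0,t_0]. \tag{3.1}$$

Moreover, each $F_i$ is continuous with $F_i(0)=1/2$. We set $\kappa=f_0C_1$.

The following is Theorem 1 of Zhang, Wang and Zhu (2019), stated for all oracle estimators simultaneously.

**Theorem 1.** *In model* (1.1)*, assume* C1–C4*, and let $p_\lambda$ be the SCAD or MCP penalty. If $\lambda=o(n^{-(1-c_2)/2})$ and $n\lambda G_{\min}\to\infty$, then, with probability tending to one, every oracle estimator is a local minimizer of* (2.1).

**Remark 1.** The proof gives more than is stated. The errors need only be pairwise independent, and $n\lambda G_{\min}\to\infty$ can be weakened to $n\lambda G_{\min}>2$ for all large $n$. The upper bounds on the eigenvalues and the densities are not used.

**Remark 2.** The proof also gives a finite-sample bound. Suppose that (3.1) holds, that the errors are pairwise independent with continuous $F_i$ and $F_i(0)=1/2$, and that $n\lambda G_{\min}>2$. Let $r>0$ satisfy $Mr\sqrt d\le t_0$ and $10r+a\lambda<b_n$. Then Lemmas 1 and 2 below show that every oracle estimator is a local minimizer of (2.1), except on an event of probability at most

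$$\pi_n(r)=\frac{2(K_0+4)M^2d^2}{\kappa^2nr^2}. \tag{3.2}$$

## Supplementary Materials

### S1. Local optimality

**Lemma 1.** *Suppose that $n\lambda G_{\min}>2$. Any oracle estimator with $|\tilde\alpha_k-\tilde\alpha_l|>a\lambda$ for all $k\ne l$ is a local minimizer of* (2.1).

*Proof.* Write $i\sim j$ if $i$ and $j$ belong to the same true group. Given $(\boldsymbol\mu,\boldsymbol\beta)$, let $\bar\mu_i$ be the average of $\boldsymbol\mu$ over the group of $i$, so that $|\mu_i-\bar\mu_i|\le G_{\min}^{-1}\sum_{j:\,j\sim i}|\mu_i-\mu_j|$. Since $\bar{\boldsymbol\mu}$ is constant on each group, the definition of the oracle estimator and the triangle inequality give

$$\ell(\tilde{\boldsymbol\mu},\tilde{\boldsymbol\beta})\le\ell(\bar{\boldsymbol\mu},\boldsymbol\beta)\le\ell(\boldsymbol\mu,\boldsymbol\beta)+\frac{2}{nG_{\min}}\sum_{i<j,\ i\sim j}|\mu_i-\mu_j|. \tag{S.1}$$

Now let $\boldsymbol\mu$ be sufficiently close to $\tilde{\boldsymbol\mu}$, and apply (2.2). Since $2/(nG_{\min})<\lambda$, the last term of (S.1) is at most the within-group penalty at $\boldsymbol\mu$. The within-group penalty at $\tilde{\boldsymbol\mu}$ is zero. The between-group penalties at $\boldsymbol\mu$ and $\tilde{\boldsymbol\mu}$ are equal, because all the differences involved exceed $a\lambda$. Adding this common value to both ends of (S.1) gives $Q(\tilde{\boldsymbol\mu},\tilde{\boldsymbol\beta})\le Q(\boldsymbol\mu,\boldsymbol\beta)$. ∎

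### S2. Error of the oracle intercepts

**Lemma 2.** *Assume* (3.1)*, and let the errors be pairwise independent with continuous $F_i$ and $F_i(0)=1/2$. If $0<r\le t_0/(M\sqrt d)$, then, outside an event of probability at most $\pi_n(r)$, every oracle estimator satisfies $\max_k|\tilde\alpha_k-\alpha_{0k}|\le5r$.*

*Proof.* The error $\tilde{\mathbf u}=(\tilde{\boldsymbol\alpha}-\boldsymbol\alpha_0,\tilde{\boldsymbol\beta}-\boldsymbol\beta_0)$ of any oracle estimator minimizes $L(\mathbf u)=n^{-1}\sum_i|\mathbf w_i^T\mathbf u-\varepsilon_i|$. Define the score $\mathbf g(\mathbf v)=n^{-1}\sum_i\mathbf w_i\operatorname{sgn}(\mathbf w_i^T\mathbf v-\varepsilon_i)$. Because $\operatorname{sgn}(s)(t-s)\le|t|-|s|$, every $\mathbf v\in\mathbb R^d$ satisfies

$$\mathbf g(\mathbf v)^T(\tilde{\mathbf u}-\mathbf v)\le L(\tilde{\mathbf u})-L(\mathbf v)\le0. \tag{S.2}$$

*Step 1: choice of points.* The function

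$$H(\mathbf u)=\frac1n\sum_{i=1}^n\int_0^{\mathbf w_i^T\mathbf u}\{2F_i(t)-1\}\,dt$$

is continuously differentiable, with gradient $E\mathbf g(\mathbf u)$. If $\|\mathbf u\|\le r$, then $|\mathbf w_i^T\mathbf u|\le t_0$ for all $i$, so (3.1) gives

$$H(\mathbf u)\ge\frac{f_0}{n}\sum_{i=1}^n(\mathbf w_i^T\mathbf u)^2\ge\kappa\|\mathbf u\|^2.$$

For a unit vector $\mathbf e$, the function $H(\mathbf u)-\kappa r\,\mathbf e^T\mathbf u$ is therefore nonnegative on the sphere $\|\mathbf u\|=r$. It vanishes at the origin, so it attains its minimum over the closed ball at some interior point $\mathbf v_{\mathbf e}$. This point is nonrandom, and

$$\|\mathbf v_{\mathbf e}\|<r,\qquad E\mathbf g(\mathbf v_{\mathbf e})=\kappa r\,\mathbf e.$$

*Step 2: variance.* Put $\boldsymbol\xi_{\mathbf e}=\mathbf g(\mathbf v_{\mathbf e})/(\kappa r)-\mathbf e$, which has mean zero. The signs in $\mathbf g(\mathbf v_{\mathbf e})$ are uncorrelated and have variance at most one. Hence

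$$E\|\boldsymbol\xi_{\mathbf e}\|^2\le\frac{\sum_i\|\mathbf w_i\|^2}{(n\kappa r)^2}\le\frac{M^2d}{\kappa^2nr^2}.$$

For the coordinate vectors $\mathbf e_1,\dots,\mathbf e_d$, let $\eta_j=\max(\|\boldsymbol\xi_{\mathbf e_j}\|,\|\boldsymbol\xi_{-\mathbf e_j}\|)$ and $\boldsymbol\eta=(\eta_1,\dots,\eta_d)^T$. Then $E\eta_j^2\le2M^2d/(\kappa^2nr^2)$. By Markov's inequality, the event

$$4\|\boldsymbol\eta\|^2+d\sum_{k=1}^{K_0}\eta_k^2\le1 \tag{S.3}$$

fails with probability at most $\pi_n(r)$.

*Step 3: conclusion.* At $\mathbf v=\mathbf v_{\mathbf e}$, inequality (S.2) reads $(\mathbf e+\boldsymbol\xi_{\mathbf e})^T(\tilde{\mathbf u}-\mathbf v_{\mathbf e})\le0$. Take $\mathbf e=\pm\mathbf e_j$ and write $R=\|\tilde{\mathbf u}\|+r$. The Cauchy–Schwarz inequality gives

$$|\tilde u_j|\le r+\eta_jR,\qquad j=1,\dots,d. \tag{S.4}$$

Taking Euclidean norms in (S.4) yields $R\le r+r\sqrt d+\|\boldsymbol\eta\|R$. On the event (S.3) we have $\|\boldsymbol\eta\|\le1/2$, so $R\le4r\sqrt d$. On the same event $\eta_k\le d^{-1/2}$ for $k\le K_0$, so (S.4) gives $|\tilde\alpha_k-\alpha_{0k}|=|\tilde u_k|\le5r$. ∎

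### S3. Proof of Theorem 1

Since $3c_1<1$ and $2c_1<c_2$, we can fix $\gamma$ with $c_1<\gamma<\min(1-c_1,c_2)/2$. Let $r=n^{\gamma-1/2}$. As $K_0$ is bounded and $d=O(n^{c_1})$, we have

$$r\sqrt d\to0,\qquad\pi_n(r)=O(n^{2(c_1-\gamma)})\to0,\qquad\frac{10r+a\lambda}{b_n}\to0,$$

where the last limit uses C4 and $\lambda=o(n^{-(1-c_2)/2})$. By Lemma 2, with probability tending to one, every oracle estimator satisfies

$$|\tilde\alpha_k-\tilde\alpha_l|\ge b_n-10r>a\lambda\qquad\text{for all }k\ne l.$$

Since $n\lambda G_{\min}>2$ for all large $n$, Lemma 1 completes the proof. ∎
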